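# Error threshold and worst-case linear rate of a spectral projected gradient method with small shift for convex optimization with singular solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral projected gradient method of Yu and Gan allows an error in the search direction, but needs exact gradients in its line search and projection. We study the method, with a safeguarded spectral coefficient, when every gradient has a relative error. Let the objective be convex with a minimizer and an $L$-Lipschitz gradient, and let $\sigma\le L/2$ be the line search constant. For relative errors below $\sqrt{2\sigma/(L+2\sigma)}$, the function values converge to the minimum. Under a global error bound with constant $\mu$, the iterates converge R-linearly. Two examples show that these results are sharp when $\sigma$, $\mu$, the spectral shift and the reciprocal of the first step size are small compared with $L$. In this regime the critical error level is asymptotic to $\sqrt{2\sigma/L}$, and the worst-case convergence factor with exact gradients is $1-\Theta(\sigma\mu/L^2)$.

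*Keywords:* Spectral projected gradient, relative error, error bound, Moreau envelope, lower bound.

*2020 MSC:* 65K05, 90C25, 90C60.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex and $\nabla f$ is $L$-Lipschitz. The solution set $S$ is nonempty, and its points may be singular and nonisolated.

Zhang and Zhou [17] combined the spectral step of Barzilai and Borwein [1] with the hyperplane projection of Solodov and Svaiter [11]. Their method adds a shift $r>0$ to the spectral quotient and backtracks to a point $z_k$ with

$$\langle\nabla f(z_k),x_k-z_k\rangle\ge\sigma\|x_k-z_k\|^2 .$$

It then projects $x_k$ onto the hyperplane through $z_k$ with normal $\nabla f(z_k)$.

Yu and Gan [16] added a relative error of level $\eta<1$ to the search direction, with inexactly computed gradients in mind. They proved global convergence. Under a local error bound with constant $\mu$ and the condition $r\ge(L+\sigma)(1+\eta)$, they also proved R-linear convergence, with a guaranteed relative decrease of order at most $\sigma^2\mu^4/L^6$ per step. They asked how the condition on $r$ can be weakened. With exact evaluations, linear convergence is known for related projection methods; see Liu and Duan [9] and the general framework of Kimiaei, Shabani and Breuß [8].

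In these works the normal of the hyperplane is exact. The same is true of the hybrid method in [12], whose relative error concerns a proximal subproblem. But if $\nabla f(x_k)$ is available only approximately, then so is $\nabla f(z_k)$. An inexact hyperplane can cut off solutions, and the Fejér monotonicity used in the existing proofs is lost.

Relative errors have been studied extensively for other gradient methods. Gradient descent with suitable steps tolerates every level below one [4, 10, 15]. For accelerated methods and lower bounds on their rates, see [6, 14]. To our knowledge, the tolerable level has not been determined for hyperplane projection.

We obtain the following results.

- For relative errors below $\sqrt{2\sigma/(L+2\sigma)}$ (with $\sigma\le L/2$), the safeguarded method converges in value for every $r>0$. It converges R-linearly near any solution at which an error bound holds (Theorems 2.5 and 3.3).
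- This level is asymptotically sharp, including its constant, when $\sigma,r,\mu$ and the reciprocal of the first step size are small relative to $L$. Slightly above it, the method can circle forever arbitrarily near a solution, although a global error bound holds (Theorem 4.1).
- In the same regime, with exact gradients, the worst-case convergence factor is $1-\Theta(\sigma\mu/L^2)$, already in the plane (Theorem 4.4). For $\sigma=\mu$ the method needs order $(L/\mu)^2$ iterations per digit.

The second result depends on the solutions being nonisolated. With a unique solution and a global error bound, errors up to $\frac12\sqrt{\mu/L}$ are tolerated for every $\sigma$ (Remark 3.4). Thus an error bound does not fully replace isolation of the solution when the hyperplane is inexact.

Our convergence proof measures progress by a Moreau envelope, as Davis and Drusvyatskiy [3] did for stochastic methods. Here the envelope parameter is matched to the line search constant. The first example uses the interpolation technique of Taylor, Hendrickx and Glineur [13]. Rotating orbits were used as counterexamples for the heavy-ball method in [7].

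Section 2 states the algorithm and proves global convergence. Section 3 gives the rate, Section 4 contains the two examples, and Section 5 concludes.

## 2. Algorithm and global convergence

Fix error levels $\eta,\varepsilon\ge0$ with $\eta^2+\varepsilon^2<1$. We call $g$ an *$\eta$-gradient* at $x$ if $\|g-\nabla f(x)\|\le\eta\|\nabla f(x)\|$.

**Algorithm 2.1.**

*Step 0.* Take $x_1\in\mathbb R^n$, $\beta\in(0,1)$, $\sigma,r,\theta_1>0$ and a safeguard $\bar L\ge L$. Obtain an $\eta$-gradient $g_1$ at $x_1$, and put $k=1$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* For $t=\theta_k,\beta\theta_k,\beta^2\theta_k,\dots$, put $z=x_k-tg_k$ and obtain an $\varepsilon$-gradient $h$ at $z$, until

$$\langle h,x_k-z\rangle\ge\sigma\|x_k-z\|^2. \tag{2.1}$$

Denote the accepted pair by $z_k,h_k$, and put $u_k=x_k-z_k$.

*Step 3.* Put

$$x_{k+1}=x_k-\zeta_kh_k,\qquad \zeta_k=\frac{\langle h_k,u_k\rangle}{\|h_k\|^2},\qquad s_k=x_{k+1}-x_k .$$

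*Step 4.* Obtain an $\eta$-gradient $g_{k+1}$ at $x_{k+1}$. Let $\lambda_k$ be the point of $[0,\bar L]$ nearest to $\langle s_k,g_{k+1}-g_k\rangle/\|s_k\|^2$. Put $\theta_{k+1}=1/(\lambda_k+r)$, increase $k$ by one, and return to Step 1.

*Remark 2.2.* The method of [16] is obtained by taking $\varepsilon=0$ and $\theta_1=1$, and using exact gradients in the quotient of Step 4. The safeguard is then inactive. Theorems 2.5 and 3.3 use Step 4 only through a bound $\theta_k\ge\underline\theta>0$, so they cover that method too. One may always take $\underline\theta=\min\{\theta_1,1/(\bar L+r)\}$. The safeguard is also inactive in both examples of Section 4.

**Assumptions**

(A1) The function $f$ is convex and attains its minimum $f^*$ on a nonempty set $S$.

(A2) The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

These assumptions imply the cocoercivity inequality [2]

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2. \tag{2.2}$$

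A *run* is a sequence generated with any admissible choice of errors. A run that stops has found a solution, so we consider infinite runs. We write $G_k=\nabla f(x_k)$ and $H_k=\nabla f(z_k)$ for the true gradients, and set

$$\varepsilon_*=\sqrt{\frac{2\sigma}{L+2\sigma}},\qquad 
\Gamma=\max\left\{\frac1{(1-\eta)\underline\theta},\ \frac{2L+\sigma}{\beta(\sqrt{1-\eta^2}-\varepsilon)}\right\}.$$

Note that $\Gamma\ge2L+\sigma$. If $\sigma\le L/2$ and $\eta\le\varepsilon<\varepsilon_*$, then $\eta^2+\varepsilon^2<1$ holds automatically.

The first lemma bounds the steps from below.

**Lemma 2.3.** *Under (A2), Step 2 terminates, and*

$$\|G_k\|\le\Gamma\|u_k\|,\qquad \zeta_k\ge\frac{\sigma}{9\Gamma^2},\qquad 0<\|s_k\|\le\|u_k\|.$$

*Proof.* Squaring the error condition on $g_k$ gives

$$2\langle G_k,g_k\rangle\ge\|g_k\|^2+(1-\eta^2)\|G_k\|^2\ge2\sqrt{1-\eta^2}\,\|G_k\|\|g_k\|.$$

For a trial step $u=tg_k$, we have

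$$\|h-G_k\|\le\varepsilon(\|G_k\|+L\|u\|)+L\|u\|\le\varepsilon\|G_k\|+2L\|u\|. \tag{2.3}$$

Hence

$$\langle h,u\rangle\ge(\sqrt{1-\eta^2}-\varepsilon)\|G_k\|\|u\|-2L\|u\|^2,$$

and (2.1) holds whenever $(2L+\sigma)\|u\|\le(\sqrt{1-\eta^2}-\varepsilon)\|G_k\|$. So Step 2 terminates.

If the first trial is accepted, then $\|u_k\|\ge(1-\eta)\underline\theta\|G_k\|$. Otherwise $u_k/\beta$ was rejected. In both cases $\|G_k\|\le\Gamma\|u_k\|$.

It follows that $\|h_k\|\le2(\Gamma+L)\|u_k\|\le3\Gamma\|u_k\|$, and (2.1) gives the bound on $\zeta_k$. Finally, $\|s_k\|=\langle h_k,u_k\rangle/\|h_k\|\in(0,\|u_k\|]$. □

In place of the distance to a solution, we use the Moreau envelope

$$V(x)=\min_w\Big\{f(w)-f^*+\frac\sigma2\|x-w\|^2\Big\}.$$

Let $w_k$ be the minimizer for $x=x_k$, and put

$$v_k=\nabla f(w_k)=\sigma(x_k-w_k),\qquad T_k=2\langle H_k,z_k-w_k\rangle+\sigma\|u_k\|^2 .$$

**Lemma 2.4.** *Under (A1) and (A2),*

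$$T_k\ge\max\left\{\frac{\|v_k\|^2}{\sigma},\ \frac{2\|H_k\|^2}{L+2\sigma},\ \frac\sigma2\|u_k\|^2\right\} \tag{2.4}$$

*and*

$$V(x_{k+1})\le V(x_k)-\frac\sigma2\Big(1-\frac{\varepsilon}{\varepsilon_*}\Big)\zeta_kT_k. \tag{2.5}$$

*Proof.* Drop the index $k$ and put $d=z-w$. Since $v=\sigma(u+d)$,

$$2\langle v,d\rangle+\sigma\|u\|^2=\sigma^{-1}\|v\|^2+\sigma\|d\|^2 .$$

By (2.2), the Cauchy–Schwarz inequality and the arithmetic–geometric mean inequality,

$$T\ge\frac2L\|H-v\|^2+\frac1\sigma\|v\|^2+\sigma\|d\|^2
\ge\frac{2\|H\|^2}{L+2\sigma}+\sigma\|d\|^2\ge2\varepsilon_*\|H\|\|d\|. \tag{2.6}$$

Together with $\|u+d\|^2+\|d\|^2\ge\frac12\|u\|^2$, this proves (2.4).

Since $\zeta\|h\|^2=\langle h,u\rangle$, we have

$$\|x_k-w\|^2-\|x_{k+1}-w\|^2=\zeta\big(2\langle h,z-w\rangle+\langle h,u\rangle\big). \tag{2.7}$$

By (2.1) and (2.6), the right side is at least

$$\zeta\big(T-2\varepsilon\|H\|\|d\|\big)\ge\zeta(1-\varepsilon/\varepsilon_*)T.$$

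Using $w$ as a candidate in the definition of $V(x_{k+1})$ gives (2.5). □

**Theorem 2.5.** *Let (A1) and (A2) hold, and let $\varepsilon<\varepsilon_*$. Then every run satisfies $\sum_k\|\nabla f(x_k)\|^2<\infty$ and $f(x_k)\to f^*$.*

*Proof.* Lemmas 2.3 and 2.4 give

$$V(x_k)-V(x_{k+1})\ge c_*\|u_k\|^2,\qquad c_*=\Big(1-\frac\varepsilon{\varepsilon_*}\Big)\frac{\sigma^3}{36\Gamma^2}. \tag{2.8}$$

Thus $\sum\|u_k\|^2$ and $\sum\|G_k\|^2$ are finite.

Fix $x^*\in S$. The first sum gives $\|x_k-x^*\|=O(\sqrt k)$, and the second gives $\liminf\sqrt k\,\|G_k\|=0$. Since $f(x_k)-f^*\le\|G_k\|\|x_k-x^*\|$, we obtain $\liminf f(x_k)=f^*$.

By the definition of $V$ and convexity,

$$0\le V(x_k)\le f(x_k)-f^*\le V(x_k)+\|G_k\|^2/(2\sigma).$$

So the decreasing sequence $V(x_k)$ tends to zero, and $f(x_k)\to f^*$. □

## 3. Convergence rate

Let $N(x^*,\delta)$ be the closed ball of radius $\delta$ about $x^*$.

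**Assumption**

(A3) There are $x^*\in S$, $\delta\in(0,\infty]$ and $\mu\in(0,L]$ such that

$$\mu\operatorname{dist}(x,S)\le\|\nabla f(x)\|\qquad\text{for all }x\in N(x^*,\delta).$$

We write $\mathcal F(L,\mu)$ for the class of functions, in any dimension, that satisfy (A1)–(A3) with $\delta=\infty$. The next lemma is standard (compare [5]).

**Lemma 3.1.** *Under (A1)–(A3), every $x\in N(x^*,\delta)$ satisfies*

$$\frac\mu4\operatorname{dist}^2(x,S)\le f(x)-f^*\le\frac1\mu\|\nabla f(x)\|^2 .$$

*Proof.* The upper bound follows from $f(x)-f^*\le\|\nabla f(x)\|\operatorname{dist}(x,S)$.

Let $w$ be the proximal point with $\nabla f(w)=\mu(x-w)$. Proximal maps are nonexpansive and fix $x^*$, so $w\in N(x^*,\delta)$. By (A3), $\operatorname{dist}(w,S)\le\|x-w\|$, and hence $\operatorname{dist}(x,S)\le2\|x-w\|$. Convexity gives $f(x)-f(w)\ge\mu\|x-w\|^2$, which proves the lower bound. □

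**Lemma 3.2.** *Let (A1)–(A3) hold, and let $\varepsilon<\varepsilon_*$. If $x_k,z_k\in N(x^*,\delta)$, then*

$$V(x_{k+1})\le(1-\rho)V(x_k),\qquad \rho=\Big(1-\frac\varepsilon{\varepsilon_*}\Big)\frac{\sigma\mu}{112\,\Gamma^2}. \tag{3.1}$$

*Proof.* Drop the index $k$. As above, $w\in N(x^*,\delta)$. Lemma 3.1 and (2.4) give $f(w)-f^*\le\sigma T/\mu$.

If $\sigma\ge\mu$, then

$$V(x)=f(w)-f^*+\frac{\|v\|^2}{2\sigma}\le\frac{3\sigma T}{2\mu}.$$

If $\sigma<\mu$, then $f(z)-f(w)\le\langle H,z-w\rangle\le T/2$ gives $f(z)-f^*\le3T/2$. Hence $\operatorname{dist}^2(z,S)\le6T/\mu$, and

$$V(x)\le\frac\sigma2\operatorname{dist}^2(x,S)\le\frac{6\sigma T}\mu+\sigma\|u\|^2 .$$

By (2.1) and (2.4),

$$\sigma\|u\|^2\le\zeta\|h\|^2\le4\zeta\|H\|^2\le4\Gamma\zeta T.$$

Since $\sigma\le9\Gamma^2\zeta$ and $2\mu\le\Gamma$, in both cases $V(x)\le56\,\Gamma^2\zeta T/\mu$. Now apply (2.5). □

We can now state the rate.

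**Theorem 3.3.** *Let (A1)–(A3) hold, and let $\varepsilon<\varepsilon_*$. Suppose that $\delta=\infty$, or that some iterate is sufficiently close to $x^*$. Then $\{x_k\}$ converges to a point $\bar x\in S$, and*

$$\|x_k-\bar x\|=O\big((1-\rho)^{k/2}\big).$$

*Proof.* Put $D=1+\sqrt{\sigma/(2c_*)}\,/(1-\sqrt{1-\rho})$, and choose $j$ with $D\|x_j-x^*\|\le\delta$. We show by induction that, for $k\ge j$,

$$V(x_k)\le\frac\sigma2(1-\rho)^{k-j}\|x_j-x^*\|^2 .$$

This is clear for $k=j$. Suppose it holds up to $k$. By (2.8), $\|u_i\|^2\le V(x_i)/c_*$, and therefore

$$\max\{\|x_k-x^*\|,\|z_k-x^*\|\}\le\|x_j-x^*\|+\sum_{i=j}^k\|u_i\|\le D\|x_j-x^*\|\le\delta.$$

Lemma 3.2 completes the induction.

Hence $\|s_k\|\le\|u_k\|=O((1-\rho)^{k/2})$, and $\{x_k\}$ converges at this rate. Its limit lies in $S$ by Theorem 2.5. □

*Remark 3.4.* Suppose that $f\in\mathcal F(L,\mu)$ and $S=\{x^*\}$. By (2.2) and Lemma 3.1,

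$$\langle H_k,z_k-x^*\rangle\ge\max\Big\{\frac{\|H_k\|^2}{L},\ \frac\mu4\|z_k-x^*\|^2\Big\}\ge\frac12\sqrt{\frac\mu L}\,\|H_k\|\|z_k-x^*\|.$$

If $\varepsilon\le\frac12\sqrt{\mu/L}$, it follows that $\langle h_k,z_k-x^*\rangle\ge0$. Identity (2.7) holds for any $w$. With $w=x^*$, it shows that $\|x_k-x^*\|^2$ decreases by at least $\sigma\zeta_k\|u_k\|^2$. Since $\|u_k\|\ge\mu\|x_k-x^*\|/\Gamma$, the convergence is linear, however small $\sigma$ is.

## 4. Worst-case examples

Both examples concern the regime in which

$$\Delta=\max\{\sigma,\ r,\ \mu,\ 1/\theta_1\}/L$$

is small. The experiments in [16] use the fixed values $\sigma=0.01$, $r\in\{0.1,0.01\}$ and $\theta_1=1$. For such values, $\Delta$ is small whenever $L$ and $L/\mu$ are large.

Dividing $f$, its reported gradients, and $\sigma,r,\mu,\bar L,1/\theta_1$ by $L$ leaves the iterates unchanged. We therefore take $L=1$ in both proofs. We also use the following consequence of convexity: under (A1) and (A2),

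$$f-f^*\ge\mu\operatorname{dist}^2(\cdot,S)\quad\text{implies}\quad f\in\mathcal F(L,\mu). \tag{4.1}$$

### 4.1. The error level

**Theorem 4.1.** *Let $p\ge1$ be an integer, $C>1+1/p$ and $\beta\in(0,1)$. There is $\Delta_0=\Delta_0(p,C,\beta)>0$ with the following property. If $\Delta\le\Delta_0$ and*

$$\eta=\varepsilon=\sqrt{2C\sigma/L},$$

*then there is $f\in\mathcal F(L,\mu)$ on $\mathbb R^{4p+2}$, with $0\in S$, such that every neighborhood of $0$ contains a nonconvergent run along which $f(x_k)$ is constant and larger than $f^*$.*

*Proof.* We write down an orbit together with true and reported gradients, and then construct a function that has these true gradients.

**Step 1: Parameters.** Choose $\gamma\in(0,\frac12]$ with

$$C(1-\gamma)^2\ge1+1/p+\gamma+4\gamma^2, \tag{4.2}$$

and put $\Lambda=2p/\gamma$ and $q=\sqrt{1/p+\gamma}$. For small $\Delta_0$ there is an integer $m\ge0$ such that

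$$t:=\beta^m\theta_1\in[18\Lambda^2,\,18\Lambda^2/\beta).$$

Regard $E=\mathbb C^p$ as a real Euclidean space. Put $\phi=\varepsilon/\gamma$ and

$$R=\operatorname{diag}(e^{\mathrm i\phi},\dots,e^{\mathrm ip\phi}),\qquad 
a_0=\left(\sqrt{\frac{2(p+1-l)}{p(p+1)}}\right)_{l=1}^p,\qquad a_k=R^ka_0 .$$

The $a_k$ are unit vectors. The formula for the Fejér kernel gives

$$\langle a_j,a_k\rangle=\frac1{p(p+1)}\Big|\sum_{l=0}^pe^{\mathrm il(j-k)\phi}\Big|^2-\frac1p\ge-\frac1p. \tag{4.3}$$

Let $\omega=\langle a_{k+1},a_k\rangle$, which does not depend on $k$, and let

$$\tau=\frac{2\varepsilon(\omega-rt)}{1+\omega}.$$

As $\Delta_0\to0$, the numbers $\varepsilon,\phi,rt,\mu$ tend to zero and $\tau/\varepsilon$ tends to one. We may therefore assume that

$$p\phi\le1,\qquad \tau\ge(1-\gamma)\varepsilon,\qquad \max\{2\varepsilon,18\mu\}\le\frac{\beta}{72\Lambda^4}. \tag{4.4}$$

In particular, $\varepsilon\le\frac12$, $\mu\le\frac14$ and $rt<1$. Since $\omega\le\cos\phi$,

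$$\frac\tau\varepsilon\le\frac{2\cos\phi}{1+\cos\phi}=1-\tan^2\frac\phi2\le1-\varepsilon^2 .$$

So we can define $\chi>0$ by $4\chi^2=\varepsilon\tau-(1+\varepsilon^2)\tau^2$.

Finally, put $\xi_k=\tau(R-I)^{-1}a_k$. Then $\xi_{k+1}=R\xi_k=\xi_k+\tau a_k$. The singular values of $R-I$ lie in $[\phi/2,p\phi]$, and $\|\xi_{k+1}\|=\|\xi_k\|$. Hence

$$\Lambda^{-1}\le\|\xi_k\|\le2\gamma,\qquad 
\|a_j-a_k\|\le\Lambda\|\xi_j-\xi_k\|,\qquad 
\langle\xi_k+\tfrac\tau2a_k,a_k\rangle=0. \tag{4.5}$$

**Step 2: The orbit.** In $E\times\mathbb R\times E\times\mathbb R$, define for $k\ge1$

$$\begin{aligned}
x_k&=(\xi_k,\ (-1)^k\chi,\ \varepsilon\xi_k,\ 0),&
u_k&=(\xi_k+\tfrac\tau2a_k,\ 0,\ -a_k,\ -q),\\
n_k&=(-\tfrac\tau2a_k,\ (-1)^k\chi,\ 0,\ 0),&
y_k&=(0,\ 0,\ a_k+\varepsilon\xi_k,\ q).
\end{aligned}$$

Then $z_k:=x_k-u_k=n_k+y_k$, and

$$s_k=x_{k+1}-x_k=-2n_k+(0,0,\varepsilon\tau a_k,0).$$

The true gradients at $x_k$ and $z_k$ will be

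$$G_k=t^{-1}(\xi_k+\varepsilon a_k,\ 0,\ -a_k,\ -q),\qquad H_k=(1-\gamma)n_k,$$

and the reported ones will be

$$g_k=u_k/t,\qquad h_k=-\tfrac12(1-\gamma)s_k .$$

These errors are admissible, because

$$\|g_k-G_k\|=\frac{\varepsilon-\tau/2}{t}\le\varepsilon\|G_k\|,\qquad 
\|h_k-H_k\|=\frac{(1-\gamma)\varepsilon\tau}2\le\varepsilon\|H_k\|.$$

From (4.5) and the definitions of $\chi$ and $\tau$,

$$\|s_k\|^2=\varepsilon\tau,\qquad \langle u_k,s_k\rangle=-\varepsilon\tau,\qquad 
\langle u_{k+1},s_k\rangle=\frac{\tau^2}2(1+\omega)-\varepsilon\tau\omega=-rt\,\varepsilon\tau. \tag{4.6}$$

The trial point $z_k=x_k-tg_k$ passes (2.1). Indeed, by (4.2), (4.4) and (4.5),

$$\langle h_k,u_k\rangle=\tfrac12(1-\gamma)\varepsilon\tau\ge C(1-\gamma)^2\sigma\ge\sigma(4\gamma^2+1+q^2)\ge\sigma\|u_k\|^2 .$$

By (4.6), $\zeta_k=2/(1-\gamma)$, so the projection produces $x_k+s_k=x_{k+1}$. The spectral quotient equals $1/t-r\in[0,1]$, so $\theta_{k+1}=t$.

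In the first iteration, the trial steps $t'>t$ must also be rejected. At these we report exact gradients. By (4.5), $\langle H_1,g_1\rangle=0$. For any differentiable convex $f$ with $\nabla f(z_1)=H_1$, monotonicity then gives $\langle\nabla f(x_1-t'g_1),g_1\rangle\le0$, and (2.1) fails.

Thus $\{x_k\}$ is a run for any such $f$ with $\nabla f(x_k)=G_k$ and $\nabla f(z_k)=H_k$ for all $k$. This remains true if all points and gradients are multiplied by one positive number.

**Step 3: Supporting hyperplanes.** Let $S$ be the closed convex cone generated by the $y_k$. By (4.3) and (4.5),

$$t\langle G_j,y_k\rangle\le1/p+2\gamma\varepsilon-q^2\le0.$$

Hence

$$\langle G_j,y\rangle\le0=\langle H_j,y\rangle\qquad\text{for all }y\in S. \tag{4.7}$$

Put $P_k=x_k-G_k$ and $Q_k=z_k-H_k=\gamma n_k+y_k$. The definitions give

$$\|G_k\|\le3/t\le1,\qquad \|n_k\|\le\varepsilon/2,\qquad \|P_k\|\le3,\qquad\|Q_k\|\le3 .$$

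In $\langle G_j,x_k\rangle$ the two terms containing $\varepsilon$ cancel. Therefore

$$\langle G_j,P_k\rangle=t^{-1}\langle\xi_j,\xi_k\rangle-\langle G_j,G_k\rangle .$$

By (4.5), $t\|G_j-G_k\|\le3\Lambda\|\xi_j-\xi_k\|$ and $t\|G_k\|\le3\Lambda\|\xi_k\|$. The norms of $\xi_k$, $G_k$ and $n_k$ do not depend on $k$. Since $t\ge18\Lambda^2$, we obtain

$$\langle G_k-G_j,P_k\rangle=\frac{\|\xi_j-\xi_k\|^2}{2t}-\frac{\|G_j-G_k\|^2}2\ge0$$

and

$$A:=\tfrac12\langle G_k,P_k\rangle\ge\frac{\|\xi_k\|^2}{4t}\ge\frac\beta{72\Lambda^4}.$$

Also put $B:=\frac12\langle H_k,Q_k\rangle=\frac12\gamma(1-\gamma)\|n_k\|^2$. Then $0<B\le\varepsilon\le A$. With (4.4) and (4.7), we have for all $j,k$

$$\langle G_j,P_k\rangle\le2A,\quad \langle H_j,P_k\rangle\le2\varepsilon\le A,\quad 
\langle G_j,Q_k\rangle\le\varepsilon\le A,\quad \langle H_j,Q_k\rangle\le2B .$$

Define the convex function

$$\Psi(w)=\sup_{j\ge1}\max\{\langle G_j,w\rangle-A,\ \langle H_j,w\rangle-B\}.$$

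The four inequalities show that

$$\Psi(P_k)=A,\quad G_k\in\partial\Psi(P_k),\qquad \Psi(Q_k)=B,\quad H_k\in\partial\Psi(Q_k).$$

Moreover, $\Psi\le0$ on $S$, and $\Psi(w)\le\|w\|-B$ for all $w$.

**Step 4: The objective.** Put $\alpha=B/3<1$ and

$$\Phi(w)=\max\Big\{2\mu\operatorname{dist}^2(w,S),\ \sup_{i\ge0}\alpha^{2i}\Psi(\alpha^{-i}w)\Big\},$$

$$f(x)=\min_w\Big\{\Phi(w)+\tfrac12\|x-w\|^2\Big\}.$$

The function $\Phi$ is finite and convex. Its Moreau envelope $f$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla f(w+v)=v$ whenever $v\in\partial\Phi(w)$; see [2]. Also $f=0$ on $S$, and

$$f\ge\frac{2\mu}{1+4\mu}\operatorname{dist}^2(\cdot,S)\ge\mu\operatorname{dist}^2(\cdot,S).$$

So $S$ is the solution set, and $f\in\mathcal F(1,\mu)$ by (4.1).

Let $W$ be $P_k$ or $Q_k$, and let $l\ge0$ be an integer. We claim that the term $i=l$ attains the maximum defining $\Phi(\alpha^lW)$. This term equals $\alpha^{2l}\Psi(W)\ge\alpha^{2l}B$. The other terms are bounded as follows.

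- A term with $i<l$ is at most $\alpha^{2i}(3\alpha-B)=0$.
- A term with $i>l$ is at most $3\alpha^{i+l}\le\alpha^{2l}B$.
- The distance term is homogeneous of degree two, and
$$2\mu\operatorname{dist}^2(P_k,S)\le18\mu\le A,\qquad 2\mu\operatorname{dist}^2(Q_k,S)\le2\mu\gamma^2\|n_k\|^2\le B.$$

This proves the claim. Hence $\alpha^lG_k\in\partial\Phi(\alpha^lP_k)$ and $\alpha^lH_k\in\partial\Phi(\alpha^lQ_k)$, which gives

$$\nabla f(\alpha^lx_k)=\alpha^lG_k,\qquad \nabla f(\alpha^lz_k)=\alpha^lH_k .$$

By Step 2, $\{\alpha^lx_k\}_{k\ge1}$ is a run for every $l$. Its steps have constant positive length, and its function values all equal $\alpha^{2l}(A+\frac12\|G_1\|^2)>0$. For large $l$ it lies in any prescribed neighborhood of $0$. □

Let $\varepsilon_c$ be the supremum of the levels $\eta=\varepsilon<1/\sqrt2$ for which every run on every $f\in\mathcal F(L,\mu)$ converges to a solution.

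**Corollary 4.2.** *For fixed $\beta$,*

$$\varepsilon_c=(1+o(1))\sqrt{2\sigma/L}\qquad\text{as }\Delta\to0.$$

*Proof.* Theorem 3.3 gives $\varepsilon_c\ge\varepsilon_*$ when $\sigma\le L/2$. A run admissible at one error level is admissible at every larger level. So for each $C>1$, Theorem 4.1 with large $p$ gives $\varepsilon_c\le\sqrt{2C\sigma/L}$ once $\Delta$ is small. □

*Remark 4.3.* Take $p=1$ and $C=3$, keep $\mu/L=\Delta_0$ fixed, and let $\sigma\to0$. Then arbitrarily small errors defeat the method on problems in $\mathbb R^6$ with a fixed ratio $L/\mu$. By Remark 3.4, this cannot happen when the solution is unique.

Some restriction on $r$ is necessary in Theorem 4.1. Suppose that $r\ge10L$ and $\eta,\varepsilon\le\frac14$. For $k\ge2$ we then have $\|s_k\|\le\|u_k\|\le\|G_k\|/(8L)$, and (2.3) gives $\|h_k-G_k\|\le\frac12\|G_k\|$. The descent lemma yields

$$f(x_{k+1})\le f(x_k)-\Big(\frac{\sqrt3}2-\frac1{16}\Big)\|G_k\|\|s_k\|\le f(x_k)-\frac{\zeta_k}4\|G_k\|^2 .$$

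So the values converge linearly on $\mathcal F(L,\mu)$ for every $\sigma$. Such a shift, however, excludes all long spectral steps.

### 4.2. The convergence factor

The second example has no errors. It therefore applies directly to the methods of [16, 17].

**Theorem 4.4.** *For each $\beta\in(0,1)$ there are $\Delta_1,K>0$ with the following property. If $\Delta\le\Delta_1$ and $\eta=\varepsilon=0$, then there are $f\in\mathcal F(L,\mu)$ on $\mathbb R^2$ and a nonempty open cone of starting points outside $S$ for which*

$$\operatorname{dist}(x_{k+1},S)\ge\frac14\exp\Big(-K\frac{\sigma\mu}{L^2}\,k\Big)\operatorname{dist}(x_1,S)\qquad\text{for all }k\ge0 .$$

*Proof.* The objective is a valley whose two sides have almost orthogonal gradients. The iterate stays on one side. The trial point usually falls on the other, which makes the projection step very short.

**Step 1: Parameters.** Put

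$$\lambda=4\mu,\qquad t_0=\frac7{\min\{\beta,1-\beta\}},\qquad M=\frac{t_0}{\beta^2}.$$

Throughout, $\Delta_1$ is sufficiently small in terms of $\beta$. For $t\in[t_0,t_0/\beta]$, let $c(t)$ be the smaller root of

$$c\,\big(1-\lambda(\beta t+2)-\lambda ct\big)=\sigma t. \tag{4.8}$$

Explicitly, $c(t)=2\sigma t/\big(D+\sqrt{D^2-4\lambda\sigma t^2}\big)$, where $D=1-\lambda(\beta t+2)$. So $c(t)$ is continuous and increasing, and $0<c(t)\le2\sigma M$.

The continuous function $\psi(t)=t(r+\lambda c(t)^2)$ satisfies $0<\psi\le1$ and $\psi(t_0/\beta)\ge\psi(t_0)/\beta$. Hence $\psi(t_*)=\beta^m$ for some $t_*\in[t_0,t_0/\beta]$ and some integer $m\ge0$. Put

$$c=c(t_*),\qquad \theta_*=\frac1{r+\lambda c^2},\qquad y_*=\beta t_*+2 .$$

Then $t_*=\beta^m\theta_*$ and $9\le y_*\le t_*-4$.

**Step 2: The objective.** Take unit vectors $a,b\in\mathbb R^2$ with $\langle a,b\rangle=c$. Write $X=\langle a,x\rangle$ and $Y=\langle b,x\rangle$, and define

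$$f(x)=\max_{v_1,v_2\ge0}\Big\{v_1X+v_2Y-\frac{v_1^2+v_2^2+2(1-2\lambda)v_1v_2}{2\lambda}\Big\}.$$

Put $v=v_1a+v_2b$. For all real $v_1,v_2$, the subtracted quadratic form is at least $v_1^2+v_2^2\ge\frac12\|v\|^2$. So $f$ is the conjugate of a $1$-strongly convex function. Its gradient is the maximizing $v$ and is $1$-Lipschitz.

For $v_1,v_2\ge0$, the form is at most $\|v\|^2/\lambda$. Let $S=\{X\le0,\ Y\le0\}$, the polar of the cone generated by $a$ and $b$. Then $f=0$ on $S$ and $f\ge\frac\lambda4\operatorname{dist}^2(\cdot,S)$. By (4.1), $f\in\mathcal F(1,\mu)$.

The optimality conditions of the maximization give

$$\nabla f(x)=\begin{cases}\lambda Xa,& X>0,\ Y\le(1-2\lambda)X,\\ \lambda Yb,& Y>0,\ X\le(1-2\lambda)Y.\end{cases} \tag{4.9}$$

**Step 3: Two kinds of steps.** Consider an iterate with $X>0$ and $Y=(1-\lambda y)X$, where $2\le y\le y_*+1$. It lies in the first region of (4.9). A trial step $t\le M$ gives a point $z$ with coordinates

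$$X_z=(1-\lambda t)X>0,\qquad Y_z=(1-\lambda y-\lambda ct)X>0 .$$

A superscript $+$ denotes values after an accepted step.

(a) If $t\le y-2$, then $z$ lies in the first region. Test (2.1) reads $1-\lambda t\ge\sigma t$, and it holds. The next iterate is $z$, and

$$X^+=(1-\lambda t)X,\qquad y^+=\frac{y-t+ct}{1-\lambda t}\in[y-t,\,y-t+1],\qquad \theta^+=\frac1{r+\lambda}\ge t_* .$$

(b) If $t\ge y+3$, then $z$ lies in the second region, because $ct\le1$. Test (2.1) reads

$$c(1-\lambda y-\lambda ct)\ge\sigma t. \tag{4.10}$$

If it holds, the step is $s=-\lambda ctXb$. Hence

$$X^+=(1-\lambda c^2t)X,\qquad y^+-y=\frac{ct(1-c+\lambda cy)}{1-\lambda c^2t}\in(0,2cM]\subset(0,1].$$

Both iterates lie in the first region. So the spectral quotient is $\lambda c^2$, and $\theta^+=\theta_*$.

The function $t\mapsto\langle\nabla f(x-tg),g\rangle-\sigma t\|g\|^2$ is decreasing. Thus if a step passes (2.1), every shorter one does. By (4.8) and (4.10), $t_*$ passes exactly when $y\le y_*$. The step $t_*/\beta$ always fails, since

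$$c=\frac{\sigma t_*}{1-\lambda y_*-\lambda ct_*}<\frac{\sigma t_*}\beta .$$

**Step 4: The run.** Call a state *initial* if $X>0$, $2<y\le4$ and $\theta\ge t_*$. Since $\theta_1\ge t_*$, every starting point in the open cone $\{X>0,\ 2<y<4\}$ gives an initial state.

From an initial state, backtracking accepts some $t\in(\beta t_*,t_*/\beta)$. Since $\beta t_*\ge7$, this step has type (b). Afterwards $\theta=\theta_*$, and the step $t_*$, again of type (b), is accepted as long as $y\le y_*$.

It takes at least $5/(2cM)$ steps for $y$ to exceed $y_*$. When this happens, $y\in(y_*,y_*+1]$. Then $t_*$ is rejected and $\beta t_*$ is accepted. This step has type (a) and returns the method to an initial state.

Thus at most $cMk$ of the first $k$ steps have type (a). It follows that

$$X_{k+1}\ge(1-\lambda c^2M)^k(1-\lambda M)^{cMk}X_1\ge e^{-4\lambda cM^2k}X_1\ge e^{-32M^3\sigma\mu k}X_1 .$$

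Finally, $X\le\operatorname{dist}(x,S)\le\|\nabla f(x)\|/\mu=4X$ in the first region. The theorem follows with $K=32M^3$. □

**Corollary 4.5.** *Let $\eta=\varepsilon=0$ and $\Delta\le\min\{1,\Delta_1\}$. The supremum of $\limsup_k\operatorname{dist}(x_k,S)^{1/k}$ over $f\in\mathcal F(L,\mu)$ and all starting points equals*

$$1-\Theta(\sigma\mu/L^2),$$

*with constants depending only on $\beta$.*

*Proof.* With exact gradients, $\theta_k\ge1/(2L)$, so we may take $\Gamma\le3L/\beta$. Combine Theorems 3.3 and 4.4. □

*Remark 4.6.* With exact gradients, (2.1) and monotonicity force $t\le1/\sigma$. A spectral step of length $1/\mu$ can therefore be accepted only if $\sigma\le\mu$. For such $\sigma$ and small $\Delta$, the worst case needs at least order $(L/\mu)^2$ iterations per digit. Gradient descent with step $1/L$ needs only order $L/\mu$ on the same class.

## 5. Conclusion

We have extended convergence in value, and R-linear convergence under an error bound, to a safeguarded spectral projected gradient method in which all gradients are inexact. The errors at the trial points must stay below $\sqrt{2\sigma/(L+2\sigma)}$, and no condition on the shift is needed. When $\Delta$ is small, this error level is asymptotically optimal, and the factor $1-\Theta(\sigma\mu/L^2)$ cannot be improved even with exact gradients.

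We have not determined the critical error level when $r$ or $\sigma$ is comparable to $L$. It also remains open whether, for $0<\varepsilon<\varepsilon_*$, the iterates themselves converge without an error bound.
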